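# One Local Policy for Every Norm: The Price of Locality with Collectible Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent must collect $n$ rewards. It has one option per reward and sees the values of these options only at the states it reaches. We ask how much time this restriction costs. We give a single stochastic local policy that, simultaneously for every $k$, leaves $O(k)$ rewards uncollected within $O(\log\log n)$ times the time a fully informed planner needs to leave $k$. The factor $\log\log n$ is optimal. Consequently, one tour built from local information approximates every symmetric norm of the collection times within $O(\log\log n)$. There is a fixed norm for which every local policy loses $\Omega(\log\log n/\log\log\log n)$. For each $\ell_p$ norm, and for the reward lost to discounting, we obtain a constant factor. The last guarantee also holds with suboptimal options and stochastic dynamics. Deterministic local policies can lose a factor of $\Omega(\sqrt n)$.

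## 1 Introduction

A visitor with many errands in an unfamiliar city can ask how far away each destination is. It is harder to learn which destinations are close to each other, and a good route depends on exactly that. Hierarchical reinforcement learning meets the same difficulty when a reward is split into components and an option (Sutton et al., 1999) is trained for each. An option reports its own value from the current state, but says nothing about what can be done after it terminates.

Zahavy et al. (2020) called a rule that selects options from such reports a **local policy**. They studied deterministic environments with $n$ collectible rewards and compared the discounted return with the optimum, OPT. Nearest Neighbor (NN) secures $\mathrm{OPT}/n$, and randomization does better, but no local policy can guarantee more than $O(\mathrm{OPT}/\sqrt n)$.

In their hard instance, even the optimum loses almost all of the reward. This leaves open how well a local policy can do the bulk of the job. One may care about the average collection time, the time to collect 99% of the rewards, or the amount lost to discounting. A planner who knows the map need not choose among norms of the collection times, since one tour approximates all symmetric norms within a constant (Golovin et al., 2008).

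Without the map, the time to collect *everything* was recently shown to be approximable within a constant (Baligács, Coester and Zbysiński, 2026). The other objectives add a new difficulty. The agent must postpone isolated rewards, although it cannot tell which rewards are isolated until it gets there.

**Our results:** Let $T(k)$ be the least time in which a fully informed planner can leave at most $k$ rewards uncollected, using a different tour for each $k$. Let $\tau(k)$ be the time a policy takes to do so. Our main result (Theorem 4) is one local policy that satisfies, in deterministic environments and for a constant $c$,

$$\mathbb E\Big[\sup_{0\le k<n}\frac{\tau(k)}{T(k/c)}\Big]=O(\log\log n).$$

Its tour therefore approximates all symmetric norms at once within $O(\log\log n)$.

The displayed bound is optimal for every constant $c$. The bound for norms is optimal up to a factor $\log\log\log n$, even if the norm is known in advance (Theorem 3). Thus the constant available with a map is unattainable locally, but only barely.

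For a given $\ell_p$ norm we obtain a constant that does not depend on $p$. We also obtain $n-\mathrm{ALG}\le O(1)\cdot(n-\mathrm{OPT})$ for the discounted return. This holds in stochastic environments too, provided that the expected duration of each option is within a constant factor of the distance it covers (Theorem 5). Randomization is necessary (Theorem 1).

## 2 Problem formulation

We consider a finite Markov decision process (MDP) with initial state $s_0$ and a set $R\not\ni s_0$ of $n$ reward states. Reward $v$ has a known weight $w_v>0$ and is collected at the time $t_v$ of the first visit to $v$. The total weight is $W$. For a discount factor $\gamma\in(0,1)$, the return is $\sum_v w_v\gamma^{t_v}$. Its best expected value over all policies on primitive actions is OPT.

Join two states by an undirected edge if some action can lead from one to the other, and let $d$ be the distance in this graph.

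**Definition 1 (Efficient options).** The option $o_v$ runs until it reaches $v$. The options are *$\kappa$-efficient* if the expected duration of $o_v$ from each $x\in R\cup\{s_0\}$ is at most $\kappa\,d(x,v)$.

We assume that this holds for a known power of two $\kappa\ge1$. Constants in the upper bounds depend only on $\kappa$, and polynomially so.

The setting of Zahavy et al., with unit weights and optimal options on an undirected graph, has $\kappa=1$. In their stochastic maze an action is replaced by a random one with probability $0.1$. Aiming along a shortest path then reduces the distance by at least $0.8$ per step in expectation, so $\kappa=2$ suffices. We call an instance *deterministic* if both the dynamics and the options are.

**Definition 2 (Local policy).** A local policy selects options and runs each to termination. At $s_0$, and at each state $x$ where an option terminates, it observes
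$$V_v(x)=\mathbb E\big[\gamma^{\text{duration of }o_v\text{ from }x}\big]\qquad\text{for all }v\in R.$$
It may remember its history and toss coins.

The policy thus knows $\hat d(x,v)=\log_\gamma V_v(x)$. Every duration is at least $d(x,v)$, so Jensen's inequality gives
$$d(x,v)\le \hat d(x,v)\le\kappa\, d(x,v).\tag{1}$$

**Definition 3 (Quota times).** For real $0\le k<W$, let $\tau(k)$ be the first time at which the uncollected weight is at most $k$. Let $T(k)$ be the length of a shortest walk from $s_0$ that misses weight at most $k$.

The function $T$ is nonincreasing and at least $1$. Every trajectory of every policy has $\tau\ge T$. Hence, for every nondecreasing $\varphi\ge0$,
$$\sum_v w_v\varphi(t_v)=\int_0^W\varphi(\tau(k))\,dk\ \ge\ \int_0^W\varphi(T(k))\,dk.\tag{2}$$

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone on nonnegative vectors.

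We describe our policies as walks in the metric $d$ that *accept* rewards one at a time and may backtrack. The actual policy executes only the options of the accepted rewards, in order, and ignores rewards that it picks up on the way. The walk depends only on the policy's coins. If $v$ is accepted and reached after walk length $\ell_v$, the triangle inequality gives
$$\mathbb E[t_v\mid\text{coins}]\le\kappa\,\ell_v.\tag{3}$$
In a deterministic instance this reads $t_v\le\kappa\ell_v$.

## 3 Impossibility for Deterministic Local Policies

Both of our impossibility results use deterministic trees, unit weights and $\kappa=1$. A *cluster at depth $D$* consists of a hub, joined to $s_0$ by its own path of length $D$, and rewards attached to the hub as leaves. The first result adapts the star construction of Zahavy et al.

**Theorem 1 (Impossibility for Deterministic Local Policies).** Let $n\ge4$ be a square and let $\gamma=\exp(-n^{-3/2})$. Every deterministic local policy has an instance on which $\sum_v t_v$ is at least $\sqrt n/7$ times its minimum, and on which its return ALG satisfies $n-\mathrm{ALG}\ge\frac{\sqrt n}{21}(n-\mathrm{OPT})$.

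**Proof.** Take $\sqrt n$ clusters with one reward each and one cluster with the remaining rewards, all at depth $n$. From $s_0$, and from any single reward, all other rewards are equidistant. We can therefore name the rewards so that the policy's first $\sqrt n$ distinct choices are the single ones. At least $n/2$ rewards then have $t_v\ge2n^{3/2}$. Thus $\sum_vt_v\ge n^{5/2}$ and $n-\mathrm{ALG}\ge \frac n2(1-e^{-2})\ge n/3$.

A tour that starts with the large cluster collects it by time $3n$ and the rest by time $4n^{3/2}$, so it has $\sum_v t_v\le7n^2$. Since $1-\gamma^t\le tn^{-3/2}$, we get $n-\mathrm{OPT}\le7\sqrt n$. ∎

## 4 Random-Blocking (RB)

Our basic routine receives a set $U\subseteq R$ and a penalty $\pi_v$ for skipping each $v\in U$. It considers every reward once and tosses a coin to accept or reject it. The order comes from the blocking idea of Kalyanasundaram and Pruhs (1994) and Megow et al. (2012). The coin is the one Meyerson (2001) used for facility location.

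Let $S$ consist of $s_0$ and the accepted rewards, and let $A$ be the set of undecided rewards. The *price* of $v\in A$ is $\mathrm{pr}(v)=\min_{x\in S}\hat d(x,v)$. Its *scale* $\rho(v)$ is the largest power of two not exceeding its price. We call $v$ *blocked* if there are $x\in S$ and $z\in A$ with
$$\hat d(x,z)<\rho(v)\qquad\text{and}\qquad \hat d(x,v)\le4\kappa\rho(v).$$
In words, a cheaper decision is still pending nearby. All these quantities are known to a local policy.

Each unblocked reward has an *owner* in $S$, initially $s_0$. To *update owners at $y$* after a decision means to assign to $y$ every unblocked reward that was blocked before the decision, or whose scale has just changed.

> **Algorithm 1: RB$(U,\pi)$**
>
> Set $S=\{s_0\}$ and $A=U$, and call Explore$(s_0)$.
>
> Explore$(y)$: while $y$ owns an unblocked $v\in A$:
> 1. Remove $v$ from $A$. Accept it with probability $\min\{1,\pi_v/\mathrm{pr}(v)\}$.
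> 2. If $v$ is rejected, update owners at $y$.
> 3. If $v$ is accepted, walk to $v$, add it to $S$, update owners at $v$, call Explore$(v)$, and walk back to $y$.

The price and scale of a reward are frozen when it is decided. Let $P$ be the total price of the accepted rewards.

**Theorem 2 (RB Performance).** RB decides every reward in $U$ and walks a distance of at most $20\kappa P$. Moreover, there is an integer constant $C_0\ge1$ with the following property. Fix any walk from $s_0$ of length $\ell$, let $O\subseteq U$ be the rewards it misses, and let $Y$ be the total price of the accepted members of $O$. Then
$$P\le C_0(\ell+Y)\ \text{ always},\qquad \mathbb E\,Y\le\pi(O),\qquad \mathbb E\,\pi(\text{rejected})\le\mathbb E\,P .$$

In particular, the expected length plus penalty of RB is within a constant factor of the best possible. The main point is that $P$ is controlled by a spanning tree of the *accepted* rewards alone, whichever rewards are rejected. We start with the geometric fact behind this.

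**Lemma 1.** Let $S$ be a finite metric space whose minimum spanning tree (MST) has length $M$. For each $r\in\{2^i:i\in\mathbb Z\}$ let $Z_r\subseteq S$ satisfy:

(a) Distinct points of $Z_r$ are at distance at least $r$.

(b) Each $z\in Z_r$ has a partner $z'\in S$ with $d(z,z')\le2\kappa r$, such that no path in $S$ from $z$ to $z'$ has all steps shorter than $r$ and total length at most $4\kappa r$.

Then $\sum_r r|Z_r|=O(\kappa\log2\kappa)\,M$.

**Proof.** Regard each edge of the complete graph on $S$ as a segment of its length, and extend $d$ to the points of these segments by shortest paths. Fix an MST. At scale $r$, call an edge *short* if its length is less than $r$, and *long* otherwise. Let $g(r)$ be the number of long MST edges.

An *$r$-skeleton* is a tree, possibly a single point, made of finitely many closed pieces of MST edges and short edges, that passes within $r/8$ of every point of $S$. Let $\Phi(r)$ be the infimum of the lengths of $r$-skeletons. Then $\Phi$ is nonincreasing and $0\le\Phi\le M$. We prove
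$$r|Z_r|\le224\kappa\big(\Phi(r)-\Phi(16\kappa r)\big)+28\kappa r\,g(r)+14\kappa r.\tag{4}$$

This suffices. If $Z_r\ne\emptyset$, then (b) gives $r\le d(z,z')\le M$. Over such $r$, the differences of $\Phi$ sum to at most $M\log_2(16\kappa)$, while $\sum r\,g(r)\le2M$ and $\sum r\le 2M$.

**Step 1.** Fix an $r$-skeleton $K$. Let $B$ be a shortest subtree of $K$ such that every point of $K$ is within $r/8$ of $B$, measured along $K$. Let $b$ be its number of leaves, with $b=0$ if $B$ is a point. Behind each leaf lies a discarded branch of length at least $r/8$, since otherwise that leaf could be retracted. Therefore
$$|B|\le|K|-br/8 .$$
Every point of $S$ is within $r/4$ of $B$. For $z\in Z_r$, choose $a_z,a'_z\in B$ within $r/4$ of $z$ and $z'$, respectively. By (a), the points $a_z$ are at least $r/2$ apart.

**Step 2.** Cut $B$ at its branch points and at the endpoints of long MST edges. This gives at most $2b+2g(r)+1$ arcs. Each arc either lies inside one long edge or uses only short edges.

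Discard $z$ if $a_z$ is within $3\kappa r$ of an end of its arc, measured along the arc. This discards at most $14\kappa$ points per arc. The arc of each remaining $z$ uses only short edges, because a point so deep inside a single edge is not within $r/4$ of $S$. Let $I_z$ be the open subarc of length $6\kappa r$ centered at $a_z$.

We have $a'_z\notin I_z$. Otherwise the route $z\to a_z\to a'_z\to z'$ would use only short edges and have length less than $3\kappa r+r/2$, contradicting (b).

Along each arc keep every $(12\kappa)$-th remaining point, starting with the first. The kept intervals are disjoint. Draw an arrow from a kept $y$ to a kept $z$ if $a'_y\in I_z$. This digraph has no loops and has out-degree at most one, so it is 3-colorable. Let $Z'$ be a largest color class and let $m=|Z'|$. No interval $I_z$ with $z\in Z'$ contains a point $a'_y$ with $y\in Z'$, and
$$|Z_r|\le14\kappa\,(2b+2g(r)+1)+36\kappa m.\tag{5}$$

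**Step 3.** Delete from $B$ the intervals $I_z$ for $z\in Z'$, leaving $m+1$ subtrees. For each $z\in Z'$, add the route $a_z\to z\to z'\to a'_z$. It has length at most $5\kappa r/2$, is permitted at scale $16\kappa r$, and attaches $a_z$ to one of the subtrees.

View the $m+1$ enlarged subtrees as nodes and the $2m$ halves of the deleted intervals as edges. This multigraph is connected because $B$ was. Put back only the $m$ halves in one of its spanning trees. The resulting set is connected and has length at most
$$|B|-3\kappa rm+\tfrac52\kappa rm=|B|-\tfrac12\kappa rm .$$
It contains both ends of every omitted half, so it passes within $r/4+3\kappa r/2<2\kappa r$ of every point of $S$. Removing sufficiently short open segments to break its cycles yields a $16\kappa r$-skeleton. Hence
$$br/8+\kappa rm/2\le|K|-\Phi(16\kappa r).$$
Combining this with (5) and taking the infimum over $K$ proves (4). ∎

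**Proof of Theorem 2.**

**Step 1.** We claim that each unblocked $v\in A$ has an owner $y$ whose call has not ended, with $d(y,v)\le10\kappa\rho(v)$. A call ends only when it owns no unblocked reward, so only the distance needs checking.

Initially, and whenever the scale of $v$ changes, the owner attains the price of $v$. It is then within $2\rho(v)$ of $v$.

Suppose instead that $v$ becomes unblocked without changing scale. It was then blocked by a pair $(x,z)$ in which $z$ has just been decided, so $d(z,v)\le5\kappa\rho(v)$. If $z$ was accepted, it is the new owner. Otherwise $z$ was rejected by its owner $y$, which becomes the owner of $v$. Since $\mathrm{pr}(z)<\rho(v)$, we have $\rho(z)\le\rho(v)/2$. By induction,
$$d(y,v)\le10\kappa\rho(z)+5\kappa\rho(v)\le10\kappa\rho(v).$$

A cheapest undecided reward is never blocked. The claim therefore implies that $A$ is empty when the last call ends. It also implies that walking to an accepted $v$ and back costs at most $20\kappa\,\mathrm{pr}(v)$.

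**Step 2.** Apply Lemma 1 to the final set $S$, taking $Z_r$ to be the accepted rewards of scale $\kappa r$. By (1), such a reward $z$ is at distance at least $r$ from all earlier points of $S$. This gives (a).

Let $z'$ be the point that attained the price of $z$, so that $d(z,z')<2\kappa r$. Suppose there were a path forbidden by (b), and consider the moment just before $z$ was decided. Every point of the path was then in $S$ or in $A$, because rejected rewards never enter $S$. Going from $z'$ to $z$, some step leads from a point $x\in S$ to a point $u\in A$. By (1),
$$\hat d(x,u)<\kappa r=\rho(z),\qquad \hat d(x,z)\le4\kappa^2r=4\kappa\rho(z).$$
So $z$ was blocked, a contradiction.

Lemma 1 now gives $P\le2\kappa\sum_r r|Z_r|\le C_0\,\mathrm{MST}(S)$. To span $S$, shortcut the fixed walk to $S\setminus O$, and join each accepted member of $O$ to the earlier point that attained its price. This shows that $\mathrm{MST}(S)\le\ell+Y$.

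**Step 3.** Condition on the history before the coin of $v$ is tossed. The expected price paid for $v$ is $\min\{\mathrm{pr}(v),\pi_v\}$. This is at most $\pi_v$. It is also at least the expected penalty of $v$, which is zero when $\pi_v\ge\mathrm{pr}(v)$. Summing over $O$ and over $U$ gives the two bounds in expectation. ∎

We use RB through *trials*. For $L,k>0$ and $\delta\in(0,1)$, Trial$(L,k,\delta)$ runs RB on the rewards not accepted so far, with penalties
$$\pi_v=\lambda w_v,\qquad \lambda=\frac{4C_0L}{\delta k}.$$
If an acceptance would raise the total price above $2C_0L$, the trial instead backtracks to $s_0$ and ends. The trial *succeeds* if the rewards that are still unaccepted afterwards weigh at most $k$.

**Corollary 1.** A trial walks a distance of at most $C_1L$, where $C_1=40\kappa C_0$. If $T\big(\delta^2k/(8C_0)\big)\le L$, it succeeds with probability at least $1-\delta$, regardless of the previous history.

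**Proof.** The distance bound follows from Step 1 above. For the second claim, consider RB without the cutoff, and apply Theorem 2 to a walk of length at most $L$ that misses weight at most $\delta^2k/(8C_0)$.

Then $\mathbb E\,Y\le\delta L/2$, so $\Pr[P>2C_0L]\le\Pr[Y>L]\le\delta/2$. Also $\mathbb E\,P\le2C_0L$, so the expected rejected weight is at most $2C_0L/\lambda=\delta k/2$. By Markov's inequality, the rejected weight exceeds $k$ with probability at most $\delta/2$. ∎

## 5 Impossibility for Stochastic Local Policies

Repeating trials with doubling $L$ reaches any one quota $k$ in expected time $O(T(k/c))$, for a constant $c$. One might hope for the same guarantee for all quotas on a single run. However, an instance can offer many independent chances to be unlucky, and a suitable norm detects each of them.

**Theorem 3 (Impossibility for Stochastic Local Policies).** Each of the following holds for infinitely many $n$.

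(a) For a fixed $c\ge1$, every local policy has an instance with
$$\mathbb E\sup_k\tau(k)/T(k/c)=\Omega(\log\log n),$$
where the implied constant depends on $c$.

(b) There is a symmetric norm on $\mathbb R^n$ such that every local policy has an instance on which $\mathbb E\|t\|$ exceeds the minimum of $\|t\|$ by a factor of $\Omega(\log\log n/\log\log\log n)$.

**Proof.**

**Step 1.** Fix integers $q,\theta\ge2$, and put $m=(4\theta)^q$ and $G=8q\theta$. The instance has levels $i=1,\dots,m$. Level $i$ has $2q$ *small* clusters of $G^{m-i}$ rewards each, and one *large* cluster of $k_i=2q\theta G^{m-i}$ rewards. Its small clusters hold $k_i/\theta$ rewards in total.

The total number of rewards satisfies $n\le4k_1=G^m$, so
$$\log\log n=O(q\log\theta).\tag{6}$$
Place all clusters of level $i$ at depth $D_i=n(4q)^i$. Within each level, assign the names of the rewards uniformly at random.

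**Step 2.** Consider the reference tour that visits the levels in order and starts each level with its large cluster. The leaf edges cost at most $2n$ altogether. So the tour finishes level $i$ and returns to $s_0$ by time
$$2n+\sum_{j\le i}2(2q+1)D_j\le8qD_i=2D_{i+1}.$$
By the same count, it has collected the large cluster of level $i$ by time $3D_i$. At that moment at most $k_i/\theta+2k_i/(G-1)\le2k_i/\theta$ rewards remain. Hence
$$T(2k_i/\theta)\le3D_i.\tag{7}$$

**Step 3.** At every state where the policy has made an observation, all rewards in the unentered clusters of level $i$ are equidistant. Given the history, their names are therefore still uniformly assigned. Whenever the policy enters a new cluster of that level, each unentered cluster is chosen with probability proportional to its size. The orders of entry are thus size-biased permutations, independent across levels.

While fewer than $q$ small clusters of a level have been entered, the next cluster is small with probability at least
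$$\frac{k_i/(2\theta)}{2k_i}=\frac1{4\theta}.$$
So the first $q$ clusters entered are all small with probability at least $1/m$. With probability at least $1-1/e$ this happens at some level $i$. Each of those $q$ clusters requires a round trip from $s_0$, so all $k_i$ rewards of the large cluster then have $t_v\ge2qD_i$.

**Step 4.** For (a), take $\theta=\lceil4c\rceil$. On the event of Step 3, $\tau(k_i/2)\ge2qD_i$, whereas $T(k_i/(2c))\le3D_i$ by (7). The expected supremum is $\Omega(q)$, which is $\Omega(\log\log n)$ by (6).

For (b), take $\theta=q$. Let $\mathrm{Top}_k(t)$ be the sum of the $k$ largest absolute values of the coordinates of $t$, and define the symmetric norm
$$\|t\|=\max_{1\le i\le m}\frac{\mathrm{Top}_{k_i}(t)}{k_iD_i}.$$
We have $k_{i+1}D_{i+1}\le k_iD_i/2$. For the reference tour, separating the levels before $i$ from the others gives
$$\mathrm{Top}_{k_i}(t)\le2k_iD_i+\sum_{j\ge i}\Big(3k_jD_j+\frac{k_j}{q}\cdot8qD_j\Big)\le24\,k_iD_i .$$
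The reference tour thus has norm at most $24$, while the policy has $\mathbb E\|t\|\ge2q(1-1/e)$. By (6), $q=\Omega(\log\log n/\log\log\log n)$.

In both parts, averaging fixes one assignment of names for the given policy. ∎

## 6 RB with a Noisy Search (RB-NS)

We now match Theorem 3(a). For each time scale $L$, the policy must find out how far the number of remaining rewards can be reduced in time $L$. There are only $O(\log n)$ quotas to consider. A success is conclusive, while a failure may be bad luck. We therefore search in a way that tolerates errors, in the spirit of Feige et al. (1994).

Assume unit weights. Put $k_h=n2^{-h}$, $H=\lfloor\log_2n\rfloor+1$ and $m=8\lceil\log_2(H+1)\rceil$. Note that $k_H<1$.

> **Algorithm 2: RB-NS**
>
> Set $h=0$. For $L=1,2,4,\dots$, run a *phase*: set $j=0$ and repeat the following $m$ times.
> 1. Run Trial$(L,\,k_{h+2^j},\,2^{-8})$.
> 2. On success, set $h\leftarrow h+2^j$ and then $j\leftarrow j+1$.
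> 3. On failure, set $j\leftarrow\max\{j-1,0\}$.
>
> Stop as soon as $h\ge H$.

**Theorem 4 (RB-NS Performance).** There is an integer constant $c$ such that, on every deterministic instance with $n\ge4$ unit rewards, the random variable
$$\alpha=\sup_{0\le k<n}\frac{\tau(k)}{T(k/c)}$$
satisfies $\mathbb E\,\alpha=O(\log\log n)$. On every run, the collection times $t$ of RB-NS satisfy $\|t\|\le c\,\alpha\,\|t'\|$ for every symmetric norm and for the collection times $t'$ of every tour.

**Proof.** The number of unaccepted rewards is always at most $k_h$. Put $c_0=2^{19}C_0$ and $T_h=T(k_h/c_0)$. By Corollary 1, a trial with quota $k_h$ and $L\ge T_h$ fails with probability at most $2^{-8}$.

**Step 1.** Fix $h^*\in\{1,\dots,H\}$. We show that a phase with $L\ge T_{h^*}$ ends with $h<h^*$ with probability at most $2^{-m}$, regardless of the history.

While $h<h^*$, define
$$b=\lfloor\log_2(h^*-h)\rfloor,\qquad \Psi=3b+|j-b|\ge0 .$$
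At the start of the phase, $\Psi=4b\le m/2$. Consider a trial after which $h<h^*$ still holds. There are four cases.

- If $j>b$, the trial must have failed, because $h+2^j>h^*$. Then $\Psi$ drops by one.
- If $j<b$ and the trial succeeds, then $j$ moves one step toward the old $b$, and $b$ does not grow. As $\Psi$ is increasing in $b$, it drops by at least one.
- If $j=b$ and the trial succeeds, the new value $b'$ is at most $b-1$. The new potential is $2b'+b+1\le3b-1$, again a drop of at least one.
- If $j\le b$ and the trial fails, $\Psi$ grows by at most one. Call such a trial *unlucky*.

When $j\le b$ we have $h+2^j\le h^*$. So each trial is unlucky with conditional probability at most $2^{-8}$.

If the phase ends with $h<h^*$ and has $u$ unlucky trials, then $0\le m/2+u-(m-u)$, which gives $u\ge m/4$. This has probability at most $\binom m{m/4}2^{-8m/4}\le2^{-m}$.

**Step 2.** Let $g_{h^*}$ be the number of phases with $L\ge T_{h^*}$ that end with $h<h^*$. Step 1 gives $\Pr[g_{h^*}\ge a]\le2^{-ma}$. For $g=\max_{h^*}g_{h^*}$, a union bound gives
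$$\mathbb E\,2^g\le1+H\sum_{a\ge1}2^a2^{-ma}\le2 .$$
A phase walks at most $mC_1L$, and the values of $L$ double. By (3), for all $h\in\{1,\dots,H\}$ simultaneously,
$$\tau(k_h)\le4\kappa mC_1\,2^g\,T_h .$$

Set $c=2c_0$. For $1\le k<n$, choose $h$ with $k_h\le k<2k_h$. Then $\tau(k)\le\tau(k_h)$ and $T_h\le T(k/c)$. For $k<1$, we have $\tau(k)=\tau(k_H)$ and $T_H=T(k/c)$. Hence $\alpha\le4\kappa mC_12^g$, and $\mathbb E\,\alpha=O(m)=O(\log\log n)$.

**Step 3.** Sort coordinates in decreasing order and index them by $i=0,\dots,n-1$. Coordinate $i$ of $t'$ is at least $T(i)$. Coordinate $i$ of $t$ is $\tau(i)\le\alpha\,T(\lfloor i/c\rfloor)$.

Split the vector $(T(\lfloor i/c\rfloor))_i$ into $c$ vectors according to $i\bmod c$. After a permutation, each of them is dominated by $t'$. The triangle inequality gives $\|t\|\le c\alpha\|t'\|$. ∎

## 7 RB with Geometric Quotas (RB-GQ)

For objectives that are sums over the rewards, the quotas can be fixed in advance and the factor $\log\log n$ disappears. Here the weights are arbitrary, and $p\in[1,\infty)$ is a parameter.

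> **Algorithm 3: RB-GQ$(p)$**
>
> Put $k_i=W2^{-pi}$ and $\delta=2^{-p-1}$.
>
> For $i=1,2,\dots$, until all rewards are accepted, run *stage* $i$: perform Trial$(L,k_i,\delta)$ for $L=1,2,4,\dots$ until one succeeds.

**Theorem 5 (RB-GQ Performance).** There is a constant $C$, depending only on $\kappa$, for which the following hold.

(a) On every deterministic instance, and for the collection times $t'$ of every tour, RB-GQ$(p)$ satisfies
$$\Big(\mathbb E\sum_vw_vt_v^p\Big)^{1/p}\le C\Big(\sum_vw_v(t'_v)^p\Big)^{1/p}.$$

(b) On every instance, deterministic or not, and for every $\gamma$, the expected return ALG of RB-GQ$(1)$ satisfies
$$W-\mathrm{ALG}\le C\,(W-\mathrm{OPT}).$$

**Proof.**

**Step 1.** Put $c_p=8C_0/\delta^2=32C_04^p$ and $T_i=T(k_i/c_p)$. Let $X_i$ be the distance walked in stage $i$, or zero if that stage is never run. If the stage has $g$ failures with $L\ge T_i$, then $X_i\le4C_12^gT_i$. Corollary 1 gives $\Pr[g\ge a]\le\delta^a$, so
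$$\mathbb E\,X_i^p\le2(4C_1T_i)^p.\tag{8}$$

The intervals $(k_{i+1}/c_p,\,k_i/c_p]$ are disjoint. The $i$-th has length at least $k_{i-1}/(2^{p+1}c_p)$, and $T\ge T_i$ on it. Thus, for every nondecreasing $\varphi\ge0$,
$$\sum_{i\ge1}k_{i-1}\varphi(T_i)\le2^{p+1}c_p\int_0^W\varphi(T(k))\,dk.\tag{9}$$

**Step 2.** The rewards accepted in stage $i$ weigh at most $k_{i-1}$ and have $\ell_v\le X_1+\dots+X_i$. By Young's convolution inequality,
$$\sum_vw_v\ell_v^p\le\sum_i\Big(\sum_{j\le i}2^{-(i-j)}k_{j-1}^{1/p}X_j\Big)^p\le2^p\sum_ik_{i-1}X_i^p .$$
By (8) and (9), the expectation is at most $128C_0(64C_1)^p\int_0^WT(k)^p\,dk$. Taking $p$-th roots and using (2) and (3) proves (a).

**Step 3.** Let $p=1$ and $\varphi(t)=1-\gamma^t$. This function is increasing and concave, with $\varphi(0)=0$. It is therefore subadditive and satisfies $\varphi(at)\le a\varphi(t)$ for $a\ge1$.

Weight at most $k_{i-1}$ is unaccepted when stage $i$ begins. Jensen's inequality, together with (3), (8) and (9), gives
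$$W-\mathrm{ALG}\le\kappa\,\mathbb E\sum_vw_v\varphi(\ell_v)\le\kappa\sum_ik_{i-1}\,\mathbb E\,\varphi(X_i)\le32\kappa C_1c_1\int_0^W\varphi(T(k))\,dk .$$
Inequality (2) holds on every trajectory of an optimal policy, so the integral is at most $W-\mathrm{OPT}$. ∎

## 8 Related work

**Local rules for option selection.** The model and the question of its worst-case guarantees are due to Zahavy et al. (2020). Their NN rule corresponds to the generalized policy improvement of Barreto et al. (2017). Their guarantees concern the return in deterministic environments with optimal options. They left suboptimal options and stochastic dynamics for later analysis. Theorem 5(b) covers both for the lost reward, under Definition 1.

**Planning with a map.** Blum et al. (2007) gave a constant approximation for the discounted return. Concatenating tours of doubling length goes back to the minimum latency algorithm of Blum et al. (1994), and underlies the all-norm guarantee of Golovin et al. (2008). Our phases and stages borrow this doubling. Theorem 3(b) shows that the all-norm constant does not survive the loss of the map.

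**Online graph exploration.** For the length of a complete tour, NN has ratio $\Theta(\log n)$ (Rosenkrantz et al., 1977). Kalyanasundaram and Pruhs (1994) asked for a constant ratio when the agent sees only incident edges. After sublogarithmic bounds by Baligács (2026) and Klimm (2026), the question was settled by Baligács, Coester and Zbysiński (2026).

Their theorem already covers the maximum collection time with exact distances, and we do not claim that case as new. It compares the agent with a tour of all the points, which can be arbitrarily longer than $T(k)$. Our proofs do not use it.

**Blocking and light spanners.** Baligács et al. (2023) related the cost of blocking to the weight of spanners. Lemma 1 is close in spirit to the multiscale charging argument of Borradaile et al. (2019) for doubling metrics. Here the separation of the accepted rewards takes the place of the doubling assumption.

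## 9 Discussion on discounting

Theorem 5(b) is consistent with the impossibility results of Zahavy et al., because it approximates the reward lost rather than the reward gained. If the optimum keeps a $1-\varepsilon$ fraction of the total weight, a local policy keeps a $1-O(\varepsilon)$ fraction. If the optimum keeps very little, as in their hard instance, the bound is vacuous. We do not improve their worst-case ratio for the return itself.

As $\gamma\to1$, the lost reward of a tour divided by $1-\gamma$ tends to $\sum_vw_vt_v$. The patient limit of discounting is therefore the $\ell_1$ objective. Norms that put more emphasis on the last rewards go beyond discounting, and it is among these that locality has an unbounded cost.

## 10 Conclusions

One stochastic local policy tracks the best completion time of every quota, relaxed by a constant factor, within $O(\log\log n)$. No local policy does better. The same policy is nearly optimal for every symmetric norm, and a simpler one achieves a constant for the reward lost to discounting.

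Our constants are large, and we have not tried to reduce them. Two questions remain. The first is the factor $\log\log\log n$ between our two bounds for symmetric norms. The second is whether a single policy can achieve $\mathbb E\,\tau(k)=O(T(k/c))$ for every $k$. Theorem 3 does not exclude this, since its supremum is inside the expectation.
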